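\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{\bf Discontinuous firing statistics of spiking neuron\\ with two delayed excitatory feedback lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Poisson-driven neuron with two excitatory feedback lines. Each line holds at most one impulse, and the delays are $\Delta_1<\Delta_2$. The neuron either has threshold 2, or has any higher threshold and a strictly decreasing, integrable decay of excitation, as in the leaky integrate-and-fire model. Let $\Delta_2$ be fixed within the model-invariant initial segment of the feedback-free distribution of interspike intervals (ISI). We prove that, at every input intensity, the output ISI distribution is weakly continuous at each irrational value of $\Delta_1/\Delta_2\in\,]0;1[$ and discontinuous at each rational one. For all intensities outside a countable set, the firing rate jumps at every such rational value as well. For threshold 2, ratios in a compact subinterval of $]0;1[$ and sufficiently weak input, the attainable firing rates form a nowhere dense set. For thresholds above 2 and delays of any length, the law of the ISI sequence is still discontinuous exactly at the rational ratios.

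\medskip\noindent
{\bf Keywords.} spiking neuron; Poisson stochastic process; delayed feedback; autapse; interspike interval statistics; commensurate delays
\end{abstract}

\section{Introduction}

Spike trains recorded in the nervous system are irregular, and it is customary to describe them as random point processes, \cite{Gerstein,Sacerdote}. Their statistics is shaped by the stimulus and by the triggering mechanism. It is also shaped by delayed feedback, which returns to a neuron the consequences of its earlier spikes. This last effect can be isolated in the smallest possible circuit, a neuron connected to itself.

For a single feedback line holding at most one impulse, exact results are available. The distribution of interspike intervals (ISI) of a Poisson-driven binding neuron with threshold 2 and an excitatory line was found in \cite{VK2009}. In \cite{V2015}, it was shown for a wide class of neurons that the ISIs do not form a Markov chain of any order. An inhibitory line was treated in \cite{VS2018} and, for renewal input, in \cite{SV2022}.

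The work closest to the present one is that of Shchur and Vidybida \cite{SV}. They considered a class of neurons with threshold 2 and one excitatory line. Its delay $\Delta$ lies in the initial segment $]0;T_2[$ on which the ISI density does not depend on the neuronal model. They found that the density has one $\delta$-peak, located at $\Delta$, and that the mean ISI is an elementary analytic function of $\Delta$.

An excitatory neuron can have more than one synapse onto itself, see Sec.~\ref{bio}. Our purpose is to find out whether the firing statistics still depends regularly on the delays when a second line is added.

In deterministic systems, rational relations between time scales are known to matter. Examples are the phase locking of a periodically forced integrate-and-fire neuron, \cite{Keener}, and the resonance tongues of coupled neurons with unequal self-feedback delays, \cite{Panchuk}. One might expect Poisson input to smooth out any such structure, particularly in a system which repeatedly forgets its whole past, as ours does. It turns out that no input intensity achieves this.

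In this work, the threshold is any integer $n\ge2$. For $n\ge3$, the decay of excitation is assumed strictly decreasing and integrable. Except in Sec.~\ref{long}, the delays are short in the sense of \cite{SV}, that is, $\Delta_1<\Delta_2<T_n$. We fix $\Delta_2$ and vary $\rho=\Delta_1/\Delta_2\in\,]0;1[$.

For irrational $\rho$, the single $\delta$-peak of \cite{SV} is replaced with a set of peaks dense in $]0;\Delta_2[$, see Theorem~\ref{thpeaks}. Our main result is Theorem~\ref{thlaw}: at every input intensity, the ISI distribution is continuous at $\rho$ if and only if $\rho$ is irrational.

Further, the discontinuity shows already in the first moment. We obtain an exact relation for the jump of the firing rate, Eqs.~(\ref{w}) and (\ref{jump}), and prove that all the jumps are nonzero for intensities outside a countable set, see Theorem~\ref{thrate}. For threshold 2, the rate is a Lipschitz function of $\rho$ plus the sum of its jumps. On a compact subinterval of $]0;1[$ and for weak enough input, it is strictly decreasing and its values form a nowhere dense set, see Theorem~\ref{thstair}.

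Finally, for $n\ge3$ we remove the restriction on the delays, with the joint distribution of several ISIs in place of that of a single ISI, see Theorem~\ref{thlong}.

We use two general ideas from the theory of discrete-event systems. One is to prove continuity by following the order of events along a trajectory, cf.\ \cite{Whitt}. The other is to look for irregular dependence on a parameter where two events fail to commute, cf.\ \cite{Glasserman}.

\section{Methods}

\subsection{Neuronal models}

We take the models of \cite{VS2018,SV}. A neuron is specified by the impulse height $h>0$, the threshold voltage $V_0$ and the decay function $y$. The following conditions are assumed throughout.
\begin{itemize}
\item Cond0: The voltage is $V(t)=h\sum y(t-t')$, the sum being taken over the arrival times $t'$ of the impulses received since the last spike. When $V>V_0$, the neuron fires and returns to rest, $V=0$.
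\item Cond1: The \emph{input impulses} arrive at the points $u_1<u_2<\dots$ of a Poisson process of intensity $\lambda>0$.
\item Cond2: The function $y\ge0$ is continuous and nonincreasing, and $y(0)=1$.
\item Cond3: The threshold is $n\ge2$, that is, $V_0/h=n-1+\eta$ with $0<\eta<1$.
\item Cond4: If $n\ge3$, then $y$ is strictly decreasing and $\int_0^\infty y(u)\,du<\infty$.
\end{itemize}
The leaky integrate-and-fire (LIF) model, $y(u)=e^{-u/\tau}$, is included for every $n$. The length of the model-invariant initial segment is
\[
T_n=\sup\{u\ge0:\ 1+(n-1)y(u)>V_0/h\}>0 .
\]

\subsection{Feedback lines}

The neuron is given two lines, each of the kind used in \cite{SV}.
\begin{itemize}
\item Prop1: Line $i$ has delay $\Delta_i$, and $0<\Delta_1<\Delta_2$.
\item Prop2: A line holds at most one impulse. A spike enters every empty line, including a line which has just delivered the triggering impulse.
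\item Prop3: An impulse delivered by a line acts as an input impulse does.
\item Prop4: $\Delta_2<T_n$. This is assumed everywhere except in Sec.~\ref{long}.
\end{itemize}
We take $\Delta_2$ as the unit of time, so that $\Delta_2=1$ and $\Delta_1=\rho$. The time an impulse still has to spend in a line is its \emph{time-to-live}. Just after a spike, both lines are occupied.

Fewer than $n$ impulses cannot trigger a resting neuron. On the other hand, by Prop4, if $n$ impulses arrive within a closed unit interval, then at least one of them triggers. This gives the \emph{counting rule}: during one time unit after a spike, exactly every $n$th impulse triggers.

For rational $\rho$, the two lines may deliver simultaneously. We call this a \emph{tie}. The two impulses are then processed one after the other, and a line counts as occupied until its impulse has been processed. Under \emph{rule~$-$} line 1 goes first, and under \emph{rule~$+$} line 2 goes first. The discontinuities found below are differences between limits along irrational $\rho$, so no other treatment of ties could remove them.

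\subsection{Biological justification}\label{bio}

Pyramidal neurons of the rat neocortex often make several contacts (autapses) on their own dendrites, \cite{Lubke}. Contacts at different places give feedback paths of different length. Representing each path as a separate line with Prop2 is an idealization. It is the direct extension of the one adopted in \cite{VK2009,V2015,SV}.

\section{Results}

Each theorem below sums up the derivation which precedes it. We write $P_m(t)=e^{-\lambda t}(\lambda t)^m/m!$.

\subsection{ISI distribution: general relation}

\subsubsection{Restarts}\label{restarts}

Call a spike a \emph{restart} if it enters both lines. After a restart, the system is always in the same state. We will often use the following observation:
\begin{quote}
(R) An ISI which does not end with a restart has length at most 1 and contains an input impulse.
\end{quote}
Indeed, one of the lines has not delivered during such an ISI, which bounds its length. The neuron has received at least two impulses, and at most one of them came from a line.

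Cut time into blocks $]a;a+3]$, $a=0,3,6,\dots$ Call a block \emph{good} if it has no input impulses in $]a;a+2]$ and at least $n$ in $]a+2;a+3]$. A good block contains a restart, whatever the state at time $a$. Indeed, if there is no spike in $]a;a+1]$, then both lines are empty at $a+1$ and the next spike is a restart. If there is a spike in $]a;a+1]$, then the next one is a restart by (R). In both cases, the $n$ input impulses ensure that this next spike comes by time $a+3$.

Let a restart occur at time 0. The period up to and including the next restart is a \emph{cycle}. Denote its ISIs by $t_1,\dots,t_N$ and its length by $L$. If the first good block is the $B$th one, and $M$ is the number of input impulses in $]0;3B]$, then
\begin{equation}\label{dom}
L\le3B,\qquad N\le M+1 .
\end{equation}
The variables $B$ and $M$ depend on the input only. The blocks are independent, each has a Poisson number of impulses, and each is good with the same positive probability. Summing a geometric series therefore shows that $\E e^{\gamma(M+B)}<\infty$ for some $\gamma>0$.

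By the strong Markov property, successive cycles are independent and identically distributed. By the law of large numbers, the long-run ISI distribution $\nu$ and the firing rate $r$ exist and do not depend on the initial state. With $\bar N=\E N$ and $\bar L=\E L$, they are given by
\begin{equation}\label{general}
\int f\,d\nu=\frac1{\bar N}\,\E\sum_{k=1}^Nf(t_k),\qquad r=\frac{\bar N}{\bar L}.
\end{equation}
The mean ISI is $1/r$. A subscript $\pm$ will indicate the rule used for ties.

\subsubsection{Roots of impulses}\label{roots}

Within a cycle, we assign a \emph{root} to each impulse and each spike. The initial spike has root 0. An input impulse has its own arrival time as root. A spike inherits the root of the impulse which triggered it, and passes that root to the impulses it sends into the lines.

A spike other than a restart enters at most one line. If it was triggered by line $i$, then it enters line $i$. Hence, within a cycle:
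\begin{enumerate}
\item an impulse with root $u$ in line $i$ arrives at a time $u+k\Delta_i$, $k\ge1$, and all its predecessors, at $u+\Delta_i,\dots,u+(k-1)\Delta_i$, have triggered;
\item a root $u>0$ appears in at most one line.
\end{enumerate}
The vector $(u_1,\dots,u_m)$ has a density for every $m$. So, almost surely, impulses with different roots never arrive together. A tie thus requires two impulses with root 0. For irrational $\rho$ there are no ties, and the two rules agree.

For $\rho=p/q$, always written in lowest terms, a tie can occur only at time $p$. Indeed, the two tied impulses cannot both trigger, so at most one line keeps root 0 afterwards.

Let $0=\theta_0<\theta_1<\dots$ be the multiples of $\rho$ and of 1, listed together. Let $A_j$ be the event that impulses with root 0 arrive and trigger at all of $\theta_1,\dots,\theta_j$. If $\rho=p/q$, we consider only $\theta_j\le p$, and at time $p$ we require the impulse processed first to trigger.

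On $A_{j-1}$, the neuron is at rest at $\theta_{j-1}$, and no line delivers between $\theta_{j-1}$ and $\theta_j$. By the counting rule, $A_j$ then occurs if and only if the number of input impulses in this interval is $n-1$ modulo $n$. Therefore
\begin{equation}\label{wj}
w_j:=\Prob(A_j)=\prod_{i=1}^j\pi(\theta_i-\theta_{i-1}),\qquad
\pi(t)=\sum_{m\ge1}P_{mn-1}(t).
\end{equation}
For $n=2$, one has $\pi(t)=(1-e^{-2\lambda t})/2$.

\subsubsection{Model-invariant $\delta$-peaks}

Let $\rho$ be irrational. For $j\ge1$, the moment $\theta_j$ is a multiple of exactly one delay. Denote by $d_j$ the distance from $\theta_j$ to the next multiple of the other delay. There are three kinds of ISI in a cycle.

Firstly, the two ends of an ISI may have different roots. Its length then belongs to a countable list of random variables, each being a difference of two roots plus a constant. Each of them has a density, so these ISIs give an absolutely continuous part of $\nu$.

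Secondly, the ends may be consecutive members of one sequence $u+k\Delta_i$, $k\ge0$. The length is then $\rho$ or 1. Both values occur, since $\Prob(t_1=\rho)=P_{n-1}(\rho)$ and $\Prob(t_1=1)=P_{n-2}(1)$.

Thirdly, both ends may have root 0 and be triggered by different lines. Such an ISI begins at some $\theta_j$, requires the event $A_j$, and has length $d_j$. Given $A_j$, it occurs if and only if the impulse due at $\theta_j+d_j$ is the $n$th one after $\theta_j$. If $d_j<\rho$, the preceding $n-1$ impulses all come from the input. If $d_j>\rho$, exactly one of them comes from line 1.

Each $d_j$ has the form $\pm(k\rho-k')$ with $k,k'\ge1$. Since $\rho$ is irrational, the $d_j$ differ from each other and from $\rho$ and 1. They include the numbers $\lceil k\rho\rceil-k\rho$, which are dense in $]0;1[$.

Notice also that for $n=2$ and any $\rho$, both line impulses are due within one time unit after a spike. So every ISI has length at most 1 and ends with its second impulse, whatever $y$ is. We have obtained the following.

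\begin{theorem}\label{thpeaks}
Assume Cond0--4 and Prop1--4. For irrational $\rho$, the distribution $\nu$ consists of an absolutely continuous part and of $\delta$-peaks at $\rho$, at $1$ and at the points $d_j$, which are dense in $]0;1[$. The masses at the points $d_j$ are
\begin{equation}\label{peaks}
\nu(\{d_j\})=\frac{w_j}{\bar N}\times
\begin{cases}P_{n-1}(d_j),&d_j<\rho,\\ P_{n-2}(d_j),&d_j>\rho.\end{cases}
\end{equation}
Their ratios do not depend on $y$. For $n=2$ and any $\rho$, the whole of $\nu_\pm$ does not depend on $y$.
\end{theorem}

\subsection{Dependence of the ISI distribution on the ratio of delays}

\subsubsection{One-sided limits}\label{limits}

Fix $\rho\in\,]0;1[$. We first check that, for $n\ge3$, almost surely no impulse of the cycle brings the voltage exactly to $V_0$.

If one does, the sum in Cond0 has at least $n\ge3$ terms. One of them belongs to an input impulse, whose root is shared by no other term. So not all the roots coincide. Let $u$ be the root of the arriving impulse, and write each arrival time as its root plus a multiple of a delay. If $u>0$, the sum is strictly decreasing in $u$, by Cond4. If $u=0$, it is strictly increasing in any other root present. In both cases, the sum takes a prescribed value with probability zero. There are countably many expressions of this form, which proves the claim.

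Now let $\rho'\uparrow\rho$, with the input kept fixed. Compare the cycle for $\rho'$, under either rule, with the cycle for $\rho$ under rule $-$. The latter contains finitely many arrivals, and we go through them by induction, for $\rho'$ close to $\rho$.

Suppose that so far the same impulses have arrived in the same order, and the same ones have triggered. The pending arrivals are then given by the same expressions $u+k\Delta_i$ in both cycles. Strict inequalities between them persist near $\rho$. Almost surely, the only possible equality is the tie $q\rho=p$. It turns into $q\rho'<p$, which is the order prescribed by rule $-$. So the same impulse comes next. It triggers in both cycles or in neither: for $n=2$ by the counting rule, and for $n\ge3$ because $V\ne V_0$ and $y$ is continuous.

Thus, almost surely, $N$ is eventually the same in both cycles and each $t_k$ converges. The case $\rho'\downarrow\rho$ is identical, with rule $+$. By (\ref{dom}), (\ref{general}) and dominated convergence,
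\begin{equation}\label{onesided}
\lim_{\rho'\uparrow\rho}\nu_\pm(\rho')=\nu_-(\rho),\qquad
\lim_{\rho'\downarrow\rho}\nu_\pm(\rho')=\nu_+(\rho).
\end{equation}
The convergence is weak, and all moments converge too. In particular, $r_-(\rho)$ and $r_+(\rho)$ are the left and right limits of the firing rate.

\subsubsection{The two limits at a rational ratio}

Let $\rho=p/q$. We show that the rule for ties can be read off from the behavior of $\nu$ just below the point 1.

Denote by $s_1,s_2$ the times-to-live at the beginning of an ISI. For $\rho<t<1$, the impulse in line 1 is due before time $t$. By the counting rule, the ISI is longer than $t$ in exactly two cases. Either at most $n-3$ input impulses come within time $t$, or exactly $n-2$ come and $s_2>t$. Hence
\begin{equation}\label{tail}
\nu(]t;\infty[)=\sum_{m=0}^{n-3}P_m(t)+P_{n-2}(t)F(t),\qquad\rho<t<1,
\end{equation}
where $F(t)$ is the long-run fraction of spikes after which $s_2>t$. Consequently, $\nu$ determines
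\[
Q(a)=F(1-a)-\lim_{t\uparrow1}F(t),\qquad0<a<\min(\rho,1-\rho).
\]
This is the fraction of spikes which fall in an open interval of length $a$ following a spike that entered line 2.

Consider a spike which enters line 2, and let $s_1$ be the time-to-live in line 1 just after it. Before time $a$ has elapsed, line 2 does not deliver, so there is no restart. Line 1 delivers once if $s_1<a$, and not at all otherwise. Let $X$ be the number of input impulses in this period. The number of spikes in it is $\lfloor(X+\mathbf 1_{s_1<a})/n\rfloor$, and its conditional mean is
\[
\mathbf 1_{s_1<a}\,\frac{(\lambda a)^{n-1}}{(n-1)!}+O(a^n),
\]
uniformly in $s_1$.

Sum this over the spikes in $[0;L[$ which enter line 2, and let $a\downarrow0$. By dominated convergence, only spikes with $s_1=0$ contribute at order $a^{n-1}$. Such a spike is fired in a tie, while the impulse of line 1 is still waiting to be processed. Under rule $-$ this is impossible. Under rule $+$ it happens once in the cycle if $A$ occurs, and never otherwise, where $A$ is the event $A_j$ with $\theta_j=p$. With $w=\Prob(A)$, we get
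\begin{equation}\label{Q}
\lim_{a\downarrow0}\frac{Q_-(a)}{a^{n-1}}=0,\qquad
\lim_{a\downarrow0}\frac{Q_+(a)}{a^{n-1}}=\frac{\lambda^{n-1}}{(n-1)!}\,\frac{w}{\bar N_+}.
\end{equation}

It remains to calculate $w$. The multiples of $\rho$ cut $[0;p]$ into $q$ intervals of length $p/q$. The integers $k=1,\dots,p-1$ fall inside different intervals. The integer $k$ lies at distance $(kq\bmod p)/q$ from the left end of its interval, and $kq\bmod p$ runs through $1,\dots,p-1$. So (\ref{wj}) gives
\begin{equation}\label{w}
w=\pi(p/q)^{\,q-p+1}\prod_{k=1}^{p-1}\pi(k/q)^2>0 .
\end{equation}
Hence $\nu_-\ne\nu_+$. Together with (\ref{onesided}), this proves our main result.

\begin{theorem}\label{thlaw}
Assume Cond0--4 and Prop1--4, and let $\lambda>0$ be arbitrary. The ISI distribution is weakly continuous, and all its moments are continuous, at every irrational $\rho\in\,]0;1[$. At every rational $\rho\in\,]0;1[$, its left and right weak limits exist and are different.
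\end{theorem}

\subsection{Jumps of the firing rate}

\subsubsection{Exact relation for a jump}

Different distributions may have the same mean, so the rate needs a separate argument. Denote by $S_i$ the following state: the neuron holds one impulse, which has just arrived, line $i$ has just been entered, and the other line is empty.

Starting from $S_i$ at time 0, let $L_i$ be the time of the next restart and $N_i$ the number of spikes in $]0;L_i]$. Denote their means by $\bar L_i,\bar N_i$. Almost surely there are no ties in this period, and the bounds (\ref{dom}) hold for it as well.

Let $\rho=p/q$, and run a cycle under both rules with the same input. If there is no tie, the two cycles coincide. They also coincide if the impulse processed first does not trigger, because then both lines are empty by the next spike. What remains is the event $A$. On $A$, the state at time $p$ is $S_1$ under rule $-$ and $S_2$ under rule $+$. Therefore
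\[
\bar N_--\bar N_+=w(\bar N_1-\bar N_2),\qquad\bar L_--\bar L_+=w(\bar L_1-\bar L_2).
\]
Since $\bar N_+=r_+\bar L_+$, we obtain
\begin{equation}\label{jump}
J(p/q):=r_--r_+=\frac{w}{\bar L_-}\,H,\qquad
H=\bar N_1-\bar N_2-r_+(\bar L_1-\bar L_2).
\end{equation}

We will find the sign of $H$ for small $\lambda$, using the following bounds. By (R), each spike is followed by a restart with conditional probability at least $e^{-\lambda}$. So, from any state, the mean number of spikes up to and including a restart is at most $1+e^\lambda$. A unit interval with $n$ input impulses contains a spike. So, from any state, the mean waiting time for a spike is at most $W=1/P_n(1)$. In particular, $r_+\ge1/W$.

Let $K$ be the number of input impulses in $]0;1]$. By (R), at most $K$ spikes other than restarts occur in this interval. It follows that
\begin{equation}\label{bounds}
\E(N_i\mid K)\le K+1+e^\lambda,\qquad\E(L_i\mid K)\le1+(1+e^\lambda)W .
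\end{equation}
The same bounds hold for $N$ and $L$.

\subsubsection{Weak input, threshold 2}\label{weak2}

Let $n=2$. If $K=0$, then $N=L=1$, $N_i=1$ and $L_i=\Delta_i$. No ISI is longer than 1, so $L\le N$ and $L_i\le N_i$. By (\ref{bounds}), the event $K\ge1$ contributes $O(\lambda)$ to each mean. Thus, uniformly in $\rho$,
\[
\bar N_\pm=1+O(\lambda),\qquad\bar L_\pm=1+O(\lambda),\qquad H=1-\rho+O(\lambda).
\]
Substituting this and (\ref{w}) into (\ref{jump}), we get, for fixed $p/q$ and $\lambda\to0$,
\begin{equation}\label{asym}
J(p/q)\sim\Bigl(1-\frac pq\Bigr)\bigl((p-1)!\bigr)^2\,p^{\,q-p+1}\Bigl(\frac\lambda q\Bigr)^{p+q-1}.
\end{equation}
For example, $J(1/2)\sim\lambda^2/8$.

\subsubsection{Weak input, higher thresholds}

Let $n\ge3$, $\lambda\le1$ and $\rho\le1-\varepsilon$. The positive constants $c,C$ below depend only on the neuron and on $\varepsilon$. Notice that $W\le C\lambda^{-n}$.

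Drive two copies of the system, started from $S_1$ and $S_2$, with the same input. There are three cases.

Firstly, let $K\ge n-1$. By (\ref{bounds}), this event contributes at most $C\lambda^{n-1}$ to $\bar N_1$ and at most $C\lambda^{-1}$ to $\bar L_2$.

Secondly, let $K=n-2$. Together with the initial impulse and the line impulse, there are $n$ impulses in $[0;1]$. Each copy fires at the last of them, and this spike is a restart. So $N_1=N_2=1$ and $L_1-L_2\ge-1$.

Thirdly, let $K\le n-3$. Neither copy fires by time 1, so again $N_1=N_2=1$. After time 1, and until one of them fires, the voltage of the second copy exceeds that of the first by $h(y(t-1)-y(t-\rho))>0$. Hence $L_1\ge L_2$.

We now find an event within the third case on which $L_1-L_2$ is large. Prop4 implies $y(1)>\eta$. So, on $[1;\infty[$, the function $y(u)+y(u-1)$ decreases continuously to zero from a value above $1+\eta$. Slightly to the left of the point where it equals $1+\eta$, there is $u>1$ with
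\[
y(u)+y(u-1+\varepsilon)<1+\eta<y(u)+y(u-1).
\]
Thus $n-2$ input impulses arriving at $u$ would trigger the second copy but not the first. By continuity, the same is true whenever the first $n-2$ input impulses lie in a small fixed interval around $u$, contained in $]1;\infty[$. This event has probability at least $c\lambda^{n-2}$.

On this event, at time $L_2$ the first copy holds $n$ impulses and its lines are empty. Count time from this moment, and put $R=L_1-L_2$. Choose $b$ with $ny(b)\le\eta/2$. An input impulse at time $t>b$ can produce the first spike only if
\[
Z(t)>n-2+\eta/2,
\]
where $Z(t)=\sum y(t-t')$ is taken over the new input impulses $t'\in\,]0;t[$.

By convexity, $\lambda^{-y}-1\le y(\lambda^{-1}-1)$ for $0\le y\le1$. The exponential formula for a Poisson process, \cite{LastPenrose}, therefore gives
\[
\E\lambda^{-Z(t)}=\exp\Bigl(\lambda\int_0^t(\lambda^{-y(v)}-1)\,dv\Bigr)\le\exp\int_0^\infty y(v)\,dv .
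\]
By Markov's inequality, $\Prob(Z(t)>n-2+\eta/2)\le C\lambda^{n-2+\eta/2}$. The mean number of input impulses in $]0;t]$ which find $Z$ above this level is $\lambda$ times the time integral of this probability. Hence
\[
\Prob(R\le t)\le\lambda b+Ct\lambda^{n-1+\eta/2}.
\]
For small $\lambda$, the conditional mean of $R$ is therefore at least $c\lambda^{-(n-1)-\eta/2}$.

Collecting the three cases, we have, for small $\lambda$,
\[
\bar N_1-\bar N_2\le C\lambda^{n-1},\qquad
\bar L_1-\bar L_2\ge c\lambda^{-1-\eta/2}-C\lambda^{-1}.
\]
Since $r_+\ge1/W\ge c\lambda^n$, it follows that
\[
H\le C\lambda^{n-1}-c\lambda^{n-1-\eta/2}<0
\]
for all small enough $\lambda$.

\subsubsection{Arbitrary input intensity}

Fix $\rho=p/q$. Let $Y$ be any of $N_i$, $L_i$, or $N$, $L$ under either rule. It is determined by the input on $]0;3B]$. Changing the Poisson intensity from $\lambda_0$ to $\lambda$ separately on each event $B=b$ gives
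\[
\E_\lambda Y=\E_{\lambda_0}\Bigl[Y\,(\lambda/\lambda_0)^Me^{-3(\lambda-\lambda_0)B}\Bigr].
\]
By (\ref{dom}) and the exponential moment of $M+B$, the integrand has an integrable majorant for complex $\lambda$ near $\lambda_0$. So all these means are real-analytic on $]0;\infty[$, and so is $H$.

We have shown that $H$ has no zeros near $\lambda=0$. Hence it has finitely many zeros in any bounded interval. The union of these zero sets over all fractions $p/q$ is at most countable. To summarize:

\begin{theorem}\label{thrate}
Assume Cond0--4 and Prop1--4. The jump of the firing rate at $\rho=p/q$ is given by (\ref{jump}) and (\ref{w}). For all $\lambda$ outside an at most countable set, it is nonzero at every rational $\rho\in\,]0;1[$.

For each $\varepsilon>0$ and all sufficiently small $\lambda$, the rate jumps at every rational $\rho\in\,]0;1-\varepsilon]$. As $\rho$ increases, these jumps are downward if $n=2$ and upward if $n\ge3$.
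\end{theorem}

\subsection{Course of the firing rate for threshold 2}

Let $n=2$ and $u_0=0$. Let $G$ be the least $g\ge0$ with $u_{g+1}-u_g>2$, and put $\beta=1-e^{-2\lambda}$. Then $\Prob(G=g)\le\beta^g$. Given $G=g$, the first $g$ input intervals are independent, with densities at most $\lambda/\beta\le1+\lambda$. The same bound then holds for the density of each $u_b-u_a$, $0\le a<b\le g$.

No ISI is longer than 1. So, by (R), the cycle ends by time $u_G+2$, and $L\le N\le G+1$. On $G=g$, the sequence of arrivals and spikes in the cycle is determined by the order of the moments
\begin{equation}\label{list}
u_a+k\Delta_i,\qquad0\le a\le g,\quad0\le k\le g+1,\quad i=1,2 .
\end{equation}

Suppose that $[\rho;\rho']$ contains no fraction with denominator at most $g+1$. Moments with the same root are then ordered in the same way for $\rho$ and $\rho'$. Two moments with different roots can change order only if $u_b-u_a$ lies in a given interval of length at most $(g+1)(\rho'-\rho)$. There are $O((g+1)^4)$ pairs in (\ref{list}). If no pair changes order, then $N$ is unchanged and $L$ changes by at most $(g+1)(\rho'-\rho)$.

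It follows that $\E(N;G=g)$ and $\E(L;G=g)$ are Lipschitz functions of $\rho$ between consecutive fractions with denominator at most $g+1$. The Lipschitz constant is at most
\begin{equation}\label{lip}
C(1+\lambda)(g+1)^6\beta^g,
\end{equation}
with $C$ absolute. Each of these functions has at most $(g+1)^2$ jumps, of size at most $(g+1)\beta^g$.

These bounds are summable over $g$. So, on the irrationals, each of $\bar N$ and $\bar L$ is a Lipschitz function plus an absolutely convergent sum of jumps at rationals. By left continuity, see Sec.~\ref{limits}, the same holds for $\bar N_-$ and $\bar L_-$ on the whole of $]0;1[$.

Since $\bar L_-\ge1$ and $\bar N_-$ is bounded, the quotient $r_-$ has bounded variation. Its variation measure is dominated by a multiple of the Lebesgue measure plus a finite measure on the rationals. Therefore
\begin{equation}\label{stair}
r_-(\rho)=r^c(\rho)-\sum_{0<p/q<\rho}J(p/q),
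\end{equation}
where $r^c$ is Lipschitz and the sum converges absolutely.

Let us estimate the slope of $r^c$ for small $\lambda$. Derivatives are taken almost everywhere, so the sums of jumps do not contribute. By (\ref{lip}), the terms with $g\ge2$ contribute $O(\lambda^2)$ to $\bar N'$ and $\bar L'$. If $u_1>1$, then $N=L=1$.

There remains the event $G=1$, $u_1<1$, on which $u_1$ has the sub-probability density $\lambda e^{-\lambda(u_1+2)}$. On this event the first spike comes at $\max(u_1,\rho)$, and
\[
N=2,\qquad L=\max\bigl(1,\ \rho+\max(u_1,\rho)\bigr).
\]
Here $L$ is nondecreasing in $\rho$, with slope at least 1 when $u_1>1-\rho$. Thus $|\bar N'|\le C\lambda^2$ and $\bar L'\ge\lambda\rho-C\lambda^2$. Since $\bar N$ and $\bar L$ are $1+O(\lambda)$, see Sec.~\ref{weak2}, we get
\[
(r^c)'(\rho)\le-\lambda\rho+C\lambda^2 .
\]

Now fix $0<\varepsilon<1/2$ and let $\lambda$ be small. On $[\varepsilon;1-\varepsilon]$, the function $r^c$ is strictly decreasing, and all $J(p/q)$ are positive by Theorem~\ref{thrate}. Hence $r_-$ is strictly decreasing there. Between any two of its values lies an interval $]r_+(p/q);r_-(p/q)[$ which it omits, so its range is nowhere dense. By (\ref{stair}), the range has measure $r^c(\varepsilon)-r^c(1-\varepsilon)>0$.

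\begin{theorem}\label{thstair}
Assume Cond0--4 and Prop1--4, with $n=2$. For every $\lambda>0$, the firing rate has the form (\ref{stair}). For each $0<\varepsilon<1/2$ and all sufficiently small $\lambda$, the function $r_-$ is strictly decreasing on $[\varepsilon;1-\varepsilon]$, and its values there form a nowhere dense set of positive Lebesgue measure.
\end{theorem}

\subsection{Delays of arbitrary length}\label{long}

Let $n\ge3$, and drop Prop4. Fix $0<\kappa<\min(1,T_n)$. In the definition of a good block, require the $n$ input impulses to lie in $]a+2;a+2+\kappa]$. Then Sec.~\ref{restarts}, the description of roots and ties in Sec.~\ref{roots}, and Sec.~\ref{limits} remain valid, since for $n\ge3$ they use Prop4 nowhere else.

The long-run joint distribution $\nu^{(m)}$ of $m$ consecutive ISIs is given by (\ref{general}), with $f(t_k)$ replaced by $f(t_k,\dots,t_{k+m-1})$. This involves at most $m$ cycles, which may be driven by independent inputs. Applying Sec.~\ref{limits} to each of them shows that (\ref{onesided}) holds for $\nu^{(m)}$.

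Let $\rho=p/q$, so that $\theta_{p+q-1}=p$. ISIs longer than 1 have positive frequency, because two line impulses alone cannot trigger the neuron. By (R), each of them ends with a restart. Conditioning on the first ISI being longer than 1, we see that $\nu^{(p+q+1)}$ determines the law of the first $p+q$ spikes after a restart.

Let $D$ be the event that these spikes occur at $\theta_1,\dots,\theta_{p+q-1}$ and $p+1$. Almost surely, $D$ implies a tie at time $p$. If the impulse processed first does not trigger, both rules give the same state and the same next spike. So this case contributes equally to $\Prob_-(D)$ and $\Prob_+(D)$.

In the other case, $A$ occurs and there are no spikes in $]0;p]$ other than those at the $\theta_j$. This has the same probability $w'$ under both rules. We have $w'>0$, since it is enough that the input in $]0;p]$ consists of $n-1$ impulses shortly before each $\theta_j$. Thus
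\[
\Prob_+(D)-\Prob_-(D)=w'(\alpha_2-\alpha_1),
\]
where $\alpha_i$ is the probability that the first spike from $S_i$ comes exactly at time 1.

From $S_1$, no line impulse is due at time 1, so $\alpha_1=0$. From $S_2$, place $n-2$ input impulses in $]1-\kappa;1-\kappa/2[$ and none earlier. They do not trigger. If no further input comes, the line impulse at time 1 brings the voltage to a value which almost surely differs from $V_0$.

If this value is above $V_0$, the line impulse triggers. If it is below $V_0$, add one input impulse close enough to time 1. By continuity, that impulse does not trigger. The line impulse then does, being the $n$th within time $\kappa$. Hence $\alpha_2>0$, and the two rules give different $\nu^{(p+q+1)}$.

\begin{theorem}\label{thlong}
Assume Cond0--4 and Prop1--3, with $n\ge3$, and let $\lambda>0$ and $\Delta_2>0$ be arbitrary. The joint distribution of any $m$ consecutive ISIs is weakly continuous at every irrational $\rho\in\,]0;1[$. At $\rho=p/q\in\,]0;1[$, its one-sided limits exist, and they are different whenever $m\ge p+q+1$.
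\end{theorem}

\section{Conclusions and Discussion}

We have studied how a second excitatory feedback line changes the activity of the neurons considered in \cite{SV} and of their leaky counterparts with higher threshold. With one short line and threshold 2, the ISI density has one $\delta$-peak and the rate is analytic in the delay. With two short lines, the peaks are dense for irrational ratios of the delays, and the ISI distribution is discontinuous at every rational ratio in $]0;1[$. The rate is discontinuous at the same points, apart from at most countably many input intensities. For threshold 2, the model-invariant segment found in \cite{SV} now carries the whole distribution.

The Poisson input fails to smooth these discontinuities for the following reason. After a restart, it decides whether a line impulse triggers. As long as the line impulses do trigger, it has no influence on their timing. So, with the positive probability (\ref{w}), both lines keep exact time until their impulses meet. By Prop2, only the line which delivers first accepts the resulting spike. An arbitrarily small change of a delay decides which line that is.

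The probability (\ref{w}) is at most $(1-e^{-\lambda\Delta_2})^{p+q-1}$, so only simple ratios can be expected to be visible in data. We have assumed exact delays. Random fluctuations of the delays should round off the jumps, but this has not been studied here. Nor have we determined whether the exceptional set of intensities in Theorem~\ref{thrate} is empty, or whether the firing rate itself jumps at every rational ratio when $\Delta_2\ge T_n$.

\end{document}
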